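# When the Unseen Pool Is Mixed: A Square Law for Replacing Pure Data by PU Data in Generalized Zero-Shot Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive Generalized Zero-Shot Learning (GZSL) often assumes a pure pool of unseen-class samples. Tang, Pu and Tian (2026) propose to use Positive-Unlabeled (PU) data instead: seen-class samples and a mixed test set. We determine the worst-case cost of this substitution. Suppose that an arbitrary method uses $k$ pure samples, and that the sets of outputs counted as correct have VC dimension at most $V$. With $m\ge k$ samples of each PU type and a known unseen fraction $\pi$, the optimal loss in success probability is, up to absolute constants,

$$\min\Big\{1-\pi^k,\ \frac{k}{\pi}\sqrt{\frac{V(1-\pi)}{m}}\Big\}.$$

Thus $k$ pure samples are worth about $k^2$ mixed ones, whatever the input dimension, class overlap or number of classes. The square law also governs the harmonic mean, and it yields the minimax rate for calibrating an unseen prototype. Pseudo-instance selection cannot give these guarantees in general, and a universal black-box wrapper needs exponentially many calls.

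## 1. Introduction

GZSL asks for a classifier over seen and unseen categories when only the former have labeled examples. Transductive methods reduce the resulting bias by consulting unlabeled unseen-class samples. To supply such a pool, someone must already have separated seen from unseen instances.

The PUFE framework of Tang, Pu and Tian (2026) avoids this requirement. It trains a PU classifier on seen-class data and the mixed test set, selects confident pseudo-instances, and moves each prototype toward their centroid. Its calibration guarantee assumes that this centroid is better than the original prototype. A more basic question is left open: **can PU data do everything that a pure pool can, and how much more of it is needed?**

The usual PU technique rewrites a risk in terms of observable expectations. It does not apply here, because GZSL accuracy depends on unseen-class labels that occur in neither kind of data. A general replacement must imitate the pool-based method without being able to evaluate it.

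Our contributions are the following.

(1) We determine the worst-case price of mixing, up to absolute constants, for all $m\ge k$, $\pi$ and $V$. The upper bound comes from a wrapper that we call *signed bagging*.

(2) We show that every pool-based GZSL method can keep its harmonic mean with quadratically many PU samples, and that the square is necessary. We also find when the assumption behind PUFE's calibration guarantee can be met for an unseen class.

(3) We show that, in the worst case, no constructed pseudo-pool is better than a random one. We also show that black-box wrapping takes $\pi^{-\Theta(k)}$ calls.

## 2. Related Work

### 2.1. Generalized Zero-Shot Learning

Unlabeled unseen-class pools are used for feature generation (Xian et al., 2019) and self-training (Bo et al., 2021), among other purposes. Tang et al. (2026) bound the generalization gap of their PU objective, but do not compare the statistical value of the two kinds of data. We treat the pool-based method as an arbitrary randomized map.

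### 2.2. Positive-Unlabeled Learning

**Linear corrections.** Subtracting the positive distribution from the mixture is classical. It simulates statistical queries (Denis, 1998) and gives unbiased estimates of additive and pairwise risks (du Plessis et al., 2015; Sakai et al., 2018). Van Rooyen and Williamson (2015) treat general invertible corruptions, and in their bounds for additive losses corruption changes constants rather than rates. Aliakbarpour et al. (2019) obtain noise-free sample complexities for two mixture testing problems. We know of no earlier sharp bound for arbitrary methods.

**Signed simulation.** Applying the linear correction to each of $k$ inputs produces weights exponential in $k$, as in quasi-probability error cancellation (Temme et al., 2017). Lou et al. (2024) round signed kernels to obtain reductions between parametric models. Our loss is a relative of the deficiency of Le Cam (1964).

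**Tools.** We use U-statistics (Hoeffding, 1948), minimum-distance estimation (Yatracos, 1985), and chaining for U-processes (Arcones and Giné, 1993). Here the order of the U-statistic grows with the sample size, so the dependence on that order must be tracked. Our prototype lower bound uses the rare-outlier construction familiar from robust mean estimation.

## 3. The Proposed Signed Bagging Framework

### 3.1. Pure Pools and PU Data

Let $P$ and $N$ be the seen and unseen distributions on a measurable space $\mathcal X$, and let

$$M=\pi N+(1-\pi)P,\qquad 0<\pi<1.$$

PU data are independent samples $X_1,\dots,X_m\sim M$ and $Y_1,\dots,Y_m\sim P$. The backbone and class descriptions are fixed, so the $Y_i$ are held out from backbone training. We take $\pi$ as known until Proposition 4.5.

A *method* is a randomized map $A:\mathcal X^k\to\mathcal O$, where $k\le m$. Let $\nu$ be its output law on a pure pool drawn from $N^k$. A *wrapper* $B$ maps PU data to an output, and may depend on $A$ and $\pi$. Throughout,

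$$v=\frac{1-\pi}{\pi^2m},\qquad \tau=k^2v.$$

For finite $\mathcal O$, a *task* is a known family $\mathcal G$ of subsets of $\mathcal O$. An unknown $G\in\mathcal G$ consists of the correct outputs. For predicting a label, $\mathcal G$ consists of singletons and has VC dimension one, however many labels there are. The *price of mixing* is

$$\Gamma(k,m,\pi,V)=\sup_{\substack{\mathcal X,\mathcal O,A\\ \mathrm{VC}(\mathcal G)\le V}}\ \inf_B\ \sup_{P,N,\,G\in\mathcal G}\big[\nu(G)-\Pr(B\in G)\big].$$

### 3.2. Signed Averaging and Rounding

Let $K(\cdot\mid x_1,\dots,x_k)$ be the output law of $A$. Extend it multilinearly to signed measures by

$$K[\mu_1,\dots,\mu_k]=\int K(\cdot\mid x_1,\dots,x_k)\,d\mu_1\cdots d\mu_k .$$

Define

$$Z_i=\frac{\delta_{X_i}-(1-\pi)\delta_{Y_i}}{\pi},\qquad 
\hat\nu=\binom mk^{-1}\sum_{i_1<\dots<i_k}K[Z_{i_1},\dots,Z_{i_k}].\tag{1}$$

The measure $\hat\nu$ is signed. We turn it into an output in one of three ways.

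**General tasks.** Sample from a probability measure $\tilde\nu$ minimizing $\|\tilde\nu-\hat\nu\|_{\mathcal G}$, where $\|\mu\|_{\mathcal G}=\max_{G\in\mathcal G}|\mu(G)|$.

**Classifiers.** For each query $x$, apply (1) to the label that $A$ predicts at $x$. Take the Euclidean projection of the result $\hat\nu_x$ onto the probability simplex, and sample a label from this projection $\tilde\nu_x$.

**Prototypes.** For $\mathcal O=\mathbb R^d$ and a target radius $\varepsilon$, let

$$\hat F(a)=\int e^{-\|a-o\|^2/(16\varepsilon^2)}\,d\hat\nu(o).\tag{2}$$

Return the first point $a$ in a fixed enumeration of $\mathbb Q^d$ with $\hat F(a)\ge\sup\hat F-1/30$.

## 4. Theoretical Analysis

### 4.1. The Price of Mixing

**Theorem 4.1** (Square Law). *There are absolute constants $c,C>0$ such that, for all $m\ge k\ge1$, $V\ge1$ and $\pi\in(0,1)$,*

$$c\min\{1-\pi^k,\sqrt{V\tau}\}\le\Gamma(k,m,\pi,V)\le C\min\{1-\pi^k,\sqrt{V\tau}\}.$$

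*Moreover, $\sup_V\Gamma(k,m,\pi,V)=1-\pi^k$. The lower bounds hold even when $P$ is known.*

For $\pi\le1/2$ and small $\epsilon$, loss $\epsilon$ therefore requires and is attained with $m=\Theta(Vk^2/(\pi^2\epsilon^2))$. One of two strategies is always optimal up to a constant: ignore the contamination, or use signed bagging. The proof is in Appendices A and B.

### 4.2. Guarantees for Classification and Calibration

Let $S$ and $U$ be the per-class mean accuracies on fresh seen and unseen points, and let $H=2SU/(S+U)$. The label set is finite.

**Theorem 4.2** (Harmonic Mean).

*(a) For every method $A$ that outputs a classifier, and every $P$ and $N$, signed bagging satisfies*

$$\mathbb E H(B)\ge \mathbb E H(A)-8\sqrt\tau .$$

*(b) If $k\ge200$ and $\tau\ge3200$, there are two GZSL instances with the following properties. One pool-based method has $\mathbb EH\ge0.96$ on both. Every PU procedure has $\mathbb EH\le0.73$ on at least one. A single known rule separates seen from unseen points with error at most $4/k$ on both.*

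A nearly perfect PU classifier thus does not remove the square. Part (a) is proved in Appendix C and part (b) in Section 5.

For calibration, let $\mu^*$ be the normalized mean of an unseen class. Following Tang et al. (2026), let $\varepsilon_s$ and $\varepsilon_e$ be the distances from $\mu^*$ to the original prototype and to the estimated centroid, both unit vectors. Their guarantee assumes $\varepsilon_e<\varepsilon_s$.

**Theorem 4.3** (Prototypes).

*(a) Suppose that $A$ is within $\varepsilon$ of $\theta\in\mathbb R^d$ except with probability $\beta$. Then signed bagging is within $7\varepsilon$ of $\theta$ except with probability $4\beta+288\tau$.*

*(b) Let $\pi\le3/4$, $v\le10^{-4}$, $0<\sigma\le1/2$ and $d\ge2$. Consider all $P,N$ on the unit sphere of $\mathbb R^d$ such that $N$, a single class with mean $\mu$, satisfies $\mathbb E_N\|X-\mu\|^2\le\sigma^2$. Put*

$$r=\min\{v^{1/2},\ \sigma v^{1/4}\}.$$

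*Some estimator always achieves $\varepsilon_e\le Cr$ with probability at least $0.9$, where $C$ is absolute. Conversely, there are two instances with a common prototype and $\varepsilon_s\ge r/2$ such that no estimator achieves $\varepsilon_e<\varepsilon_s$ with probability $0.9$ on both.*

A pure pool reaches error $\varepsilon$ with $O((\sigma/\varepsilon)^2)$ samples. In the range $\sigma^2\le\varepsilon\ll\sigma$, PU data need $\Theta(\pi^{-2}(\sigma/\varepsilon)^4)$. The square is therefore already necessary for estimating one centroid. The upper bounds are proved in Appendix C and the converse in Section 5.

### 4.3. Selection, Computation and Unknown Proportions

**Theorem 4.4** (Limits of Wrapping). *Fix $m\ge k$ and $\pi$.*

*(a) Any rule that turns PU data into a pseudo-pool of $k$ points has worst-case total variation distance at least $1-\pi^k$ from $N^k$. The worst case is over finite $\mathcal X$ and all $P,N$. The pool $X_1,\dots,X_k$ attains this value.*

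*(b) Suppose that a wrapper accesses $A$ only through $q$ calls, and has loss at most $\epsilon$ for every method predicting a binary label. Then $q\ge(1-2\epsilon)\pi^{-k}$. Conversely, $\lceil\pi^{-4k}\epsilon^{-2}\rceil$ calls suffice for loss $3\sqrt\tau+\epsilon$, with any number of labels.*

Without further assumptions $\pi$ is not identifiable (Blanchard et al., 2010). A known region containing only seen instances is the standard remedy (cf. Scott, 2015), and it preserves the square law.

**Proposition 4.5.** *Suppose that a known set $T$ has $N(T)=0$ and $P(T)\ge p>0$, and let $0<\alpha<1$. With $m$ further samples of each type, the wrappers need not know $\pi$. The upper bounds on loss or failure probability in Theorems 4.1, 4.2(a) and 4.3(a) increase by at most*

$$\alpha+\frac{4k}{p\pi}\sqrt{\frac{\log(4/\alpha)}{2m}} .$$

The proofs are in Appendices B.2 and C.3.

## 5. Worked Examples

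We report no experiments. Instead, one small example proves the converses in Theorems 4.2 and 4.3.

Let $P$ be uniform on two points $x_+,x_-$, and let

$$N_\pm=(1-\Delta)\delta_{x_0}+\Delta\delta_{x_\pm}.$$

In a pure pool, a single occurrence of $x_\pm$ reveals the sign. In the mixtures $M_\pm$, these points have masses at least $(1-\pi)/2$ that differ by only $\pi\Delta$. Hence $\mathrm{KL}(M_+\|M_-)\le\chi^2(M_+\|M_-)\le4\pi^2\Delta^2/(1-\pi)$. Pinsker's inequality gives

$$\mathrm{TV}(M_+^m,M_-^m)\le\Delta\sqrt{2/v}.\tag{3}$$

The positives carry no information about the sign.

### 5.1. Classification: Proof of Theorem 4.2(b)

Take $\Delta=4/k\le0.02$ and split $x_0$ into two points of equal mass, which leaves (3) valid. There is one seen class, with law $P$, and there are two equally likely unseen classes. Each unseen class puts mass $1-\Delta$ on its own split point and mass $\Delta$ on $x_\pm$. The sign determines which class has which split point.

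Calling $x_\pm$ seen and the other points unseen errs with probability at most $\Delta$. The pool-based method uses this rule and reads the sign from its pool. It finds the sign with probability at least $1-e^{-4}>0.98$, and then $S=1$ and $U\ge0.98$. Thus $\mathbb EH\ge0.96$.

For any classifier, the accuracies on the split points under the two signs sum to at most one. The distance in (3) is at most $\sqrt{32/\tau}\le0.1$. So for any PU procedure, one sign has $\mathbb EU\le0.55+\Delta\le0.57$. Since $H\le2U/(1+U)$ and this bound is concave and increasing, $\mathbb EH\le0.73$. ∎

### 5.2. Calibration: Proof of the Converse in Theorem 4.3(b)

Take $\Delta=\sqrt v/2$ and $s=\min\{1,\sigma/\sqrt{2\Delta}\}$. In the first two coordinates, put

$$x_0=(1,0),\qquad x_\pm=(\sqrt{1-s^2},\pm s).$$

The variance of $N_\pm$ is at most $\Delta\|x_0-x_\pm\|^2\le2\Delta s^2\le\sigma^2$. The two means have equal norms, at most one, and differ by $2\Delta s=r$. Their normalizations $\mu_\pm^*$ therefore differ by at least $r$. By symmetry, the prototype $x_0$ has $\varepsilon_s\ge r/2$ in both instances.

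No unit vector $a$ is closer than $x_0$ to both $\mu_+^*$ and $\mu_-^*$. Indeed, their sum is a positive multiple of $x_0$, so this would give $\langle a,x_0\rangle>1$. Success with probability $0.9$ in both instances would thus require total variation at least $0.8$, whereas (3) gives at most $1/\sqrt2$. ∎

## 6. Conclusion

For label prediction and Euclidean prototype estimation, PU data can replace a pure unseen pool at a quadratic cost in samples, and that cost is sharp. The results concern worst cases, so they are compatible with the benchmark gains reported for PUFE. Signed bagging is not practical for large pools, and Theorem 4.4 shows that an efficient replacement must use structure in the method or the data. We leave open whether Theorem 4.3(a) extends to arbitrary metric spaces with a constant loss in radius.

## A. Upper Bound in Theorem 4.1

Write $\|\mu\|_1$ for the total mass of $|\mu|$. Note that $\|K[\mu_1,\dots,\mu_k]\|_1\le\prod_i\|\mu_i\|_1$.

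### A.1. Comparison with a Hidden Pure Pool

Draw independent $X_i^\circ\sim N$ and $\xi_i\sim\mathrm{Bernoulli}(\pi)$. Set $X_i=X_i^\circ$ if $\xi_i=1$, and otherwise draw $X_i$ afresh from $P$. Put $D_i=\delta_{X_i^\circ}$ and $W_i=Z_i-D_i$.

Let $\nu^\circ$ be (1) with $D_i$ in place of $Z_i$. This is a probability measure, and $\mathbb E\nu^\circ=\nu$.

Given $X^\circ=(X_i^\circ)_i$, the $W_i$ are independent and centered, because

$$\mathbb E[Z_i\mid X^\circ]=\frac{\pi D_i+(1-\pi)P-(1-\pi)P}{\pi}=D_i.$$

Also $\|W_i\|_1\le w_i$, where $w_i=2(1-\pi)/\pi$ if $\xi_i=1$ and $w_i=2/\pi$ otherwise. The $w_i$ are independent, with

$$\mathbb Ew_i^2=\frac{4(1-\pi)(1+\pi(1-\pi))}{\pi^2}\le5mv .$$

Substitute $Z_i=D_i+W_i$ in (1). Let $R_J$ collect the terms that use $W_i$ exactly for $i\in J$. Then

$$\hat\nu-\nu^\circ=\sum_{1\le|J|\le k}R_J,$$

where $R_J$ is linear in each $W_i$ with $i\in J$ and involves no other $W_i$. A fixed $j$-set lies in a fraction at most $(k/m)^j$ of the $k$-sets. Therefore

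$$\|R_J\|_1\le(k/m)^{|J|}\prod_{i\in J}w_i,\qquad 
\sum_{|J|=j}\mathbb E\|R_J\|_1^2\le\frac{m^j}{j!}\Big(\frac km\Big)^{2j}(5mv)^j=\frac{(5\tau)^j}{j!}.\tag{4}$$

**Lemma A.1.** *For any measurable map $\phi$ from $\mathcal O$ into the unit ball of a separable Hilbert space,*

$$\mathbb E\Big\|\int\phi\,d(\hat\nu-\nu^\circ)\Big\|^2\le e^{5\tau}-1.$$

*Proof.* If $J\ne J'$, some index $i$ belongs to exactly one of them. Integrating over $W_i$ given $X^\circ$ shows that $\int\phi\,dR_J$ and $\int\phi\,dR_{J'}$ have expected inner product zero. Now use $\|\int\phi\,dR_J\|\le\|R_J\|_1$ and sum (4). ∎

By convexity of the exponential on $[0,\log2]$, we also have

$$\min\{1,e^{5\tau}-1\}\le5\tau/\log 2\le8\tau.\tag{5}$$

### A.2. Uniformity over Correct Sets

We use two published facts.

- **Haussler (1995).** Let $\mathrm{VC}(\mathcal G)\le V$, let $\lambda$ be a probability measure, and let $0<\eta\le1$. Then $\mathcal G$ has an $\eta$-net of size at most $e(V+1)(2e/\eta)^V$ for the distance $\lambda(G\triangle G')$.
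- **Bonami (1970).** A polynomial $F$ of degree at most $j$ in independent uniform signs satisfies $\|F\|_{L^p}\le(p-1)^{j/2}\|F\|_{L^2}$ for $p\ge2$.

Let $\zeta_i$ be independent uniform signs, and put $\zeta_J=\prod_{i\in J}\zeta_i$.

**Lemma A.2.** *Let $\mathrm{VC}(\mathcal G)\le V$. For fixed signed measures $(\mu_J)_{|J|=j}$ on the finite set $\mathcal O$, with $s^2=\sum_J\|\mu_J\|_1^2$,*

$$\mathbb E\Big\|\sum_J\zeta_J\mu_J\Big\|_{\mathcal G}\le29\,s\,(10V)^{j/2}\sqrt{j!}.$$

*Proof.* Assume $s>0$. Put $F_G=\sum_J\zeta_J\mu_J(G)$ and $\lambda=s^{-2}\sum_J\|\mu_J\|_1|\mu_J|$. Then $\lambda$ is a probability measure, and

$$\|F_G-F_{G'}\|_{L^2}^2\le\sum_J|\mu_J|(G\triangle G')^2\le s^2\lambda(G\triangle G').$$

For $l\ge1$, Haussler's bound gives a $4^{-l}$-net of size at most $e^{5Vl}$. Let $G_l$ approximate $G$ in this net, and set $G_0=\emptyset$. Since $\mathcal O$ is finite, $F_{G_l}=F_G$ for all large $l$.

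At level $l$ there are at most $e^{10Vl}$ pairs $(G_l,G_{l-1})$, each with $\lambda(G_l\triangle G_{l-1})\le5\cdot4^{-l}$. Bound the maximum by the $\ell_p$ norm, with $p=10Vl$, and apply Bonami's inequality:

$$\mathbb E\max_G|F_{G_l}-F_{G_{l-1}}|\le e\,(10Vl)^{j/2}\sqrt5\,2^{-l}s.$$

Finally sum over $l$, using $l^j\le j!\,e^l$ and $e\sqrt5\sum_{l\ge1}(\sqrt e/2)^l<29$. ∎

**Proof of the upper bound.** Given $X^\circ$, let $W'$ be an independent copy of $W$. By multilinearity and centering, averaging $R_J(W-W')$ over $W'$ gives $R_J(W)$. The differences $W_i-W_i'$ are conditionally independent and symmetric. Jensen's inequality therefore gives

$$\mathbb E\Big\|\sum_{|J|=j}R_J(W)\Big\|_{\mathcal G}\le
\mathbb E\Big\|\sum_{|J|=j}\zeta_JR_J(W-W')\Big\|_{\mathcal G}.$$

Since $\mathbb E(w_i+w_i')^2\le4\mathbb Ew_i^2$, the second bound in (4) holds for $R_J(W-W')$ with $20\tau$ in place of $5\tau$. Apply Lemma A.2 conditionally, and then Cauchy–Schwarz. The factorials cancel, leaving

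$$\mathbb E\|\hat\nu-\nu^\circ\|_{\mathcal G}\le29\sum_{j\ge1}(200V\tau)^{j/2}\le58\sqrt{200V\tau}$$

whenever $200V\tau\le1/4$.

Because $\nu^\circ$ is a probability measure, the minimum-distance rule gives $\|\tilde\nu-\nu^\circ\|_{\mathcal G}\le2\|\hat\nu-\nu^\circ\|_{\mathcal G}$. Hence

$$\nu(G)-\Pr(B\in G)=\mathbb E[\nu^\circ(G)-\tilde\nu(G)]\le116\sqrt{200V\tau}.$$

This bound is trivial when $200V\tau>1/4$.

Alternatively, run $A$ on $X_1,\dots,X_k$. Since $M^k\ge\pi^kN^k$ as measures, $\mathrm{TV}(M^k,N^k)\le1-\pi^k$, which bounds the loss. Use the better of the two wrappers. ∎

## B. Lower Bounds and Complexity Analysis

### B.1. Lower Bound in Theorem 4.1

We choose mixtures whose masses form geometric progressions. Every wrapper's output probabilities are then nearly log-convex along a progression, while those of the method start at zero and grow roughly linearly.

**Construction.** Let $\mathcal X=\mathcal O=\{0,\dots,V\}$. Let $\mathcal G$ be the nonempty proper subsets, a family of VC dimension $V$. Set $P(0)=1/2$ and $P(j)=1/(2V)$ for $j\ge1$. Define

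$$u=\frac{1-\pi}{2V},\qquad 
\eta=\min\Big\{1,\sqrt{\frac{V}{m(1-\pi)}},\frac{\pi}{3k(1-\pi)}\Big\},\qquad h=\frac{u\eta}{\pi}.$$

For $t\in\{0,1,2\}^V$ and $j\ge1$, put

$$N_t(j)=\frac u\pi\big((1+\eta)^{t_j}-1\big)\in\{0,\ h,\ (2+\eta)h\}.$$

These masses sum to at most $3Vh\le1/(2k)$. Put the remaining mass at $0$. The mixtures satisfy $M_t(j)=u(1+\eta)^{t_j}$ and $M_t(0)\ge1/2$.

Let $A$ return the first nonzero symbol in its pool, or $0$ if there is none. For $j\ge1$,

$$\nu_t(j)=N_t(j)\sum_{l=0}^{k-1}N_t(0)^l\in\big[\tfrac k2N_t(j),\ kN_t(j)\big].\tag{6}$$

**Three-point inequality.** Fix $j\ge1$ and all other coordinates of $t$. Index the remaining three instances by $t_j=0,1,2$. We have $M_1(x)^2=M_0(x)M_2(x)$ for $x\ne0$, while

$$M_1(0)^2-M_0(0)M_2(0)=u\eta^2\big(u+M_0(0)\big)\le u\eta^2.$$

Thus $M_1^2\le(1+4u\eta^2)M_0M_2$ pointwise. Since $mu\eta^2\le1/2$, the mass functions of $m$ samples satisfy $M_1^m\le e\sqrt{M_0^mM_2^m}$.

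Let $b_i$ be the probability that a given wrapper outputs $j$ in instance $i$. The positives have the same law in all three instances, so Cauchy–Schwarz gives

$$b_1\le e\sqrt{b_0b_2}.$$

By (6), $\nu_0(j)=0$, $\nu_1(j)\ge kh/2$ and $\nu_2(j)\le3kh$. If $|b_i-\nu_i(j)|\le kh/100$ for all three $i$, we would obtain

$$0.49\le e\sqrt{0.01\cdot3.01}<0.48.$$

So at least one of the three errors exceeds $kh/100$.

**Averaging.** Average over uniform $t$ and sum over $j$. For some $t$, the wrapper's output law has total variation distance at least $Vkh/600$ from $\nu_t$. This distance equals $\nu_t(G)-\Pr(B\in G)$ for some $G\in\mathcal G$. Finally,

$$Vkh=\frac12\min\Big\{\frac{k(1-\pi)}\pi,\sqrt{V\tau},\frac13\Big\}\ge\frac16\min\{1-\pi^k,\sqrt{V\tau}\}.\qquad∎$$

### B.2. Proof of Theorem 4.4 and of $\sup_V\Gamma=1-\pi^k$

Let $P$ be uniform on $[L]^2$. Draw a uniformly random function $f:[L]\to[L]$, and let $N_f$ be uniform on its graph. Let $G_f$ be the set of $k$-tuples of distinct graph points. Then $N_f^k(G_f)\ge1-k^2/L$.

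Except with probability $m^2/L$, the mixed samples have distinct first coordinates. Given such data, the values of $f$ are independent. An observed point $(a,b)$ has posterior probability $\pi+(1-\pi)/L$ of satisfying $f(a)=b$. Every other point has posterior probability at most $1/L$. Consequently, any $q$ tuples computed from the data and independent randomness include a member of $G_f$ with probability at most

$$q(\pi+1/L)^k+m^2/L.\tag{7}$$

**Part (a).** Take $q=1$, compare the probabilities of $G_f$, and let $L\to\infty$. The matching upper bound is in Appendix A. Taking $A$ to be the identity and $\mathcal G=\{G_f\}_f$ also proves $\sup_V\Gamma=1-\pi^k$.

**Part (b), lower bound.** Under $N_f$, compare the methods $A_0\equiv0$ and $A_f=\mathbf 1_{G_f}$. The wrapper must output $1$ with probability at most $\epsilon$ for $A_0$, and at least $1-k^2/L-\epsilon$ for $A_f$. With the same data and randomness, its two runs agree unless the run with $A_0$ queries $G_f$. Those queries depend only on the data and randomness, so (7) applies. Letting $L\to\infty$ gives $1-2\epsilon\le q\pi^k$.

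**Part (b), upper bound.** Choose a uniform $k$-set of indices. Independently for each index, use $X_i$ with probability $1/(2-\pi)$ and $Y_i$ otherwise. Run $A$, and multiply the indicator vector of its label by

$$(-1)^{\#\{Y_i\text{ used}\}}\Big(\frac{2-\pi}{\pi}\Big)^k.$$

Given the data, the result has mean $\hat\nu$. Its norm is at most $\pi^{-2k}$, because $\pi(2-\pi)\le1$. The average of $\lceil\pi^{-4k}\epsilon^{-2}\rceil$ repetitions is thus within $\epsilon$ of $\hat\nu$ in root mean square.

Project this average onto the simplex, which does not increase its distance from $\nu^\circ$, and sample a label. Lemma A.1 with indicator vectors, together with (5), bounds the loss by $\sqrt{8\tau}+\epsilon$. ∎

## C. Classification and Calibration

### C.1. Proof of Theorem 4.2(a)

For each query $x$, projection and Lemma A.1 give $\mathbb E\|\tilde\nu_x-\nu_x^\circ\|_2^2\le e^{5\tau}-1$. By (5), for every label $y$,

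$$\mathbb E\big(\tilde\nu_x(y)-\nu_x^\circ(y)\big)^2\le8\tau .$$

Let $(S,U)$ and $(S^\circ,U^\circ)$ be the accuracies of the randomized classifiers $\tilde\nu_x$ and $\nu_x^\circ$. Each accuracy is an average over a fixed law of $(x,y)$. By Jensen's inequality, both differences have second moment at most $8\tau$. Thus

$$\mathbb E\max\{|S-S^\circ|,|U-U^\circ|\}\le4\sqrt\tau.$$

The partial derivatives of $H$ are nonnegative and sum to at most two. Hence $\mathbb EH(S,U)\ge\mathbb EH(S^\circ,U^\circ)-8\sqrt\tau$.

The pair $(S^\circ,U^\circ)$ is an average of accuracy pairs of $A$ on pure pools. Since $H$ is concave, $\mathbb EH(S^\circ,U^\circ)\ge\mathbb EH(A)$. ∎

### C.2. Upper Bounds in Theorem 4.3

**Part (a).** Let $F^\circ$ be (2) with $\nu^\circ$ in place of $\hat\nu$. The Gaussian kernel has a feature map of norm one into a separable Hilbert space. Lemma A.1, Markov's inequality and (5) give

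$$\Pr\big(\sup_a|\hat F(a)-F^\circ(a)|>1/6\big)\le288\tau.$$

Also by Markov's inequality, $\nu^\circ$ gives mass at least $3/4$ to the $\varepsilon$-ball around $\theta$, except with probability $4\beta$. In that case

$$F^\circ(\theta)\ge\tfrac34e^{-1/16}>0.70,\qquad 
F^\circ(a)\le\tfrac14+\tfrac34e^{-9/4}<0.33\quad\text{if }\|a-\theta\|>7\varepsilon.$$

The gap exceeds $2/6+1/30$. Outside the two exceptional events, the returned point is therefore within $7\varepsilon$ of $\theta$.

**Part (b).** Let $A$ average $k=\lfloor1/(100\sqrt v)\rfloor$ points. The assumptions give $4/(9m)\le v\le10^{-4}$, so $1\le k\le m$ and $\tau\le10^{-4}$. By Markov's inequality, $A$ is within $10\sigma/\sqrt k$ of $\mu$ except with probability $0.01$. Part (a) gives error $O(\sigma v^{1/4})$ except with probability $0.07$.

Alternatively, use the signed mean $m^{-1}\sum_i\int x\,dZ_i(x)$. Lemma A.1 with $k=1$ and $\phi(x)=x$ bounds its root mean square error by

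$$\sqrt{e^{5v}-1}+\sigma/\sqrt m=O(\sqrt v).$$

Markov's inequality gives error $O(\sqrt v)$ with probability $0.9$.

Choose the estimator $a$ with the smaller bound and normalize it, returning any unit vector if $a=0$. Since $\|\mu\|^2\ge1-\sigma^2\ge3/4$, the normalized error is at most $2\|a-\mu\|/\|\mu\|=O(r)$. ∎

### C.3. Proof of Proposition 4.5

Put $t=\sqrt{\log(4/\alpha)/(2m)}$. By Hoeffding's inequality, the extra samples give frequencies $\hat M(T)$ and $\hat P(T)$ within $t$ of their means, except with probability $\alpha$. Set

$$\hat\pi=1-\frac{(\hat M(T)-t)_+}{\hat P(T)+t},$$

and output anything if $\hat\pi\le0$. Since $M(T)=(1-\pi)P(T)$, on the good event

$$1-\pi\ge1-\hat\pi\ge\frac{(1-\pi)P(T)-2t}{P(T)+2t}\ge1-\pi-\frac{4t}{p}.$$

Thus $N'=(\pi/\hat\pi)N+(1-\pi/\hat\pi)P$ is a probability measure, and $M=\hat\pi N'+(1-\hat\pi)P$.

Conditionally on the extra samples, run the wrapper with $\hat\pi$. Its guarantees hold relative to a pool from $N'$, with no increase in $\tau$ or in $1-\pi^k$. The proofs also cover $\hat\pi=1$, where $\tau=0$, and Appendix C.1 allows any fixed evaluation laws. Finally,

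$$\mathrm{TV}(N^k,N'^k)\le k(1-\pi/\hat\pi)\le\frac{4kt}{p\pi}.$$

This bounds the change in the method's success probability and in its expected $H$, which proves the claim for Theorems 4.1 and 4.2(a).

For Theorem 4.3(a), put $\beta'$ for the method's failure probability under $N'$ and $\Delta'=k(1-\pi/\hat\pi)$. The argument above gives $\beta'\le\beta+\Delta'$, hence a failure probability of at most $4(\beta+\Delta')+288\tau+\alpha$. For that theorem, the term $4kt/(p\pi)$ in Proposition 4.5 is therefore to be added to the method's failure probability $\beta$, so it enters the final bound with a factor of four. ∎
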